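# CVaR HEDGING BEYOND THE MONTE CARLO RATE: OPTIMAL STOCHASTIC APPROXIMATION WITH SURROGATES

Claude

*Autonomous unpublished manuscript*

We study the computation of the one-step hedge that minimizes the conditional value-at-risk (CVaR). The loss and the price increments are functions of an $r$-dimensional innovation with known law, and the cost is the number $n$ of evaluations of these functions. Bardou, Frikha, and Pagès (2016) estimate the value-at-risk (VaR), the hedge, and the CVaR at the rate $n^{-1/2}$. Under weaker hypotheses, we obtain an error $o_{\mathbb P}(n^{-1/2})$. If the model is also $s$-Hölder and meets growth, tail, and level-set conditions, a Robbins–Monro procedure converges at the rate $n^{-1/2-s/r}$ and satisfies a central limit theorem. If moreover the prices are explicit, $s\ge1$, and $r\ge2$, the rate for the VaR and the hedge becomes $n^{-1/2-s/(r-1)}$. For uniform innovations and $r\geq 2$, we prove that these rates are minimax optimal. We also prove that, when $s>1$, no method with evaluation points chosen in advance attains them for the VaR or the hedge.

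KEY WORDS: VaR, CVaR, stochastic approximation, quantization, importance sampling, minimax rate.

## 1. INTRODUCTION

An energy company cannot replicate a loss that depends on temperature or consumption. It can, however, trade correlated assets to reduce the upper tail of that loss. Let $L$ be the loss and $X\in\mathbb R^d$ the vector of price increments. By Rockafellar and Uryasev (2000), minimizing $\mathrm{CVaR}_\alpha(L-\theta\cdot X)$ over $\theta$ amounts to minimizing the convex function

$$V(\xi,\theta)=\xi+\frac1{1-\alpha}\mathbb E\big[(L-\theta\cdot X-\xi)_+\big].\tag{1.1}$$

A minimizer $(\xi^*,\theta^*)$ gives the VaR and the hedge, and the minimum $V^*$ is the residual CVaR.

Bardou, Frikha, and Pagès (2016), hereafter BFP, write $L=F(U)$ and $X=G(U)$ for an innovation $U\in\mathbb R^r$ of known law. They estimate $\phi^*=(\xi^*,\theta^*,V^*)$ by an averaged Robbins–Monro (RM) procedure. Their main convergence result, Theorem 3.5, is a central limit theorem (CLT) at rate $\sqrt n$ with a nonzero covariance. Since valuing a large portfolio is expensive, they also evaluate $F$ and $G$ at translated points to reduce this covariance. The rate remains $\sqrt n$.

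We ask which rate is achievable with $n$ evaluations of $(F,G)$. Only evaluations are counted. Integrating, minimizing, or sampling with a function that is already known is regarded as exact and free.

Recent work includes bounds for Langevin algorithms in CVaR minimization (Ding, Sabanis, and Zhang 2026), distribution theory for online quantile regression (Wei et al. 2026), and adaptive importance sampling for CVaR optimization (Asness et al. 2026). To our knowledge, it does not improve the exponent $1/2$.

Quasi-Monte Carlo methods can improve it. Scrambled nets integrate any $L^2$ function with error $o_{\mathbb P}(n^{-1/2})$ (Owen 1997). For the CVaR of a fixed portfolio, He and Wang (2021) obtain a root mean square error $O(n^{-1/2-1/(4r-2)+\varepsilon})$ under additional conditions. Such points have also been used in stochastic approximation (Laruelle and Pagès 2012) and risk-averse optimization (Melnikov and Milz 2024).

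For the linear problem of integrating an $s$-Hölder function, the optimal randomized rate is $n^{-1/2-s/r}$ (Bakhvalov 1959; see also Novak 1988 and Chopin and Gerber 2024). That result does not apply directly here. The integrand in (1.1) has a kink, and its gradient jumps across a surface that depends on the unknown solution.

Our contribution has three parts.

1. Under weaker hypotheses than those of BFP, their limiting covariance can be replaced by zero (Theorem 3.1).
2. Under a weighted level-set condition, a surrogate of $(F,G)$ with accuracy $\delta$ yields a CLT at rate $\sqrt n/\delta$ (Theorem 3.2). For the Hölder models of Assumption 2.2, this gives the rates below (Theorems 3.3 and 3.4).
3. These rates are optimal for uniform $U$ and $r\ge2$. When $s>1$, adaptive evaluation is necessary to reach them for the VaR and the hedge (Theorem 4.1).

| Setting | VaR and hedge | CVaR |
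|---|---|---|
| BFP, Theorem 3.5 | $n^{-1/2}$ | $n^{-1/2}$ |
| Assumption 2.1 only | $o(n^{-1/2})$ | $o(n^{-1/2})$ |
| Assumptions 2.1 and 2.2 | $n^{-1/2-s/r}$ | $n^{-1/2-s/r}$ |
| The same, $G$ explicit, $s\ge1$, $r\ge2$ | $n^{-1/2-s/(r-1)}$ | $n^{-1/2-s/r}$ |

Like Theorem 3.5 of BFP, these results concern the one-step problem with $\alpha$, $d$, and $r$ fixed.

Several ingredients are borrowed. Subtracting an interpolant and the random-sign lower bound go back to Bakhvalov. Quantization-based variance reduction is studied by Corlay and Pagès (2015). Sampling guided by a surrogate is used for quantiles by Cannamela, Garnier, and Iooss (2008) and for the CVaR by Heinkenschloss et al. (2018). Refinement near a level set gives deterministic bounds in the Lipschitz setting in Bernard et al. (2022) and Gu and Rey (2024). We also use an estimated gain (Venter 1967), a defensive mixture (Hesterberg 1995), and a control variable frozen at a reference point (Johnson and Zhang 2013). We are not aware of an earlier CLT at these rates, or of matching lower bounds, for CVaR hedging.

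Section 2 gives the assumptions and a stability estimate. Section 3 presents the procedures, and Section 4 the lower bounds. The longer proofs are in the Appendix.

Notations:

- $c_\alpha=1/(1-\alpha)$, and $e_1,\dots,e_{d+1}$ is the canonical basis of $\mathbb R^{d+1}$.
- $c$ and $C$ are positive constants that may change between lines. They depend only on the fixed parameters and the constants in the assumptions.
- $\|f\|_{C^s}$ bounds the derivatives of $f$ of order less than $\lceil s\rceil$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of highest order. Thus $s=1$ means Lipschitz.
- $d_{BL}$ is the bounded Lipschitz distance between probability laws.

## 2. THEORETICAL ASPECTS OF CVaR HEDGING

### 2.1. Background

Set $x=(\xi,\theta)$, $A=(1,G)$, and $Y_x=F-x\cdot A$. Define

$$v(x,u)=\xi+c_\alpha(Y_x(u))_+,\qquad H(x,u)=e_1-c_\alpha A(u)\mathbf 1_{\{Y_x(u)>0\}}.$$

Then $V(x)=\mathbb E v(x,U)$, and $h(x)=\mathbb EH(x,U)$ is a subgradient of $V$ at $x$. We omit the argument $U$ inside expectations.

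**ASSUMPTION 2.1.** *$L$ and $X$ are square integrable. There are a point $x^*$, a symmetric positive definite matrix $P$, and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $z$,*

$$|h(x^*+z)-Pz|\le\omega(|z|)\,|z|.\tag{2.1}$$

The hypotheses of Theorem 3.5 of BFP imply Assumption 2.1 at the minimizer, with

$$P=c_\alpha\int(1,y)(1,y)^Tp_{X,L}(y,\xi^*+\theta^*\cdot y)\,dy,$$

where $p_{X,L}$ is the joint density. Indeed, their Assumption 3.3 allows differentiation under the integral. Its part (ii) gives domination on $|y|\le1$. Part (iii) gives it on $|y|>1$, where $\xi+\theta\cdot y=(\theta+\xi y/|y|^2)\cdot y$. Part (iv) makes $P$ positive definite. We need neither a joint density nor moments above order two.

Write $Y^*=Y_{x^*}$. Integrating (2.1) along a segment gives

$$V(x^*+z)-V^*=\tfrac12z\cdot Pz+O\big(\omega(|z|)|z|^2\big),\tag{2.2}$$

so $x^*$ is the unique minimizer. The first coordinate of $h(x^*+te_1)-h(x^*-te_1)$ is $c_\alpha\mathbb P(-t<Y^*\le t)$. Hence

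$$\mathbb P(|Y^*|\le t)\le Ct,\qquad t>0.\tag{2.3}$$

### 2.2. Hölder Models

Let $Q_j=j+[0,1)^r$ for $j\in\mathbb Z^r$. We consider only the cubes with $\mathbb P(U\in Q_j)>0$.

**ASSUMPTION 2.2.** *There are $s>0$, $K\ge1$, and $\kappa\ge0$ such that:*

*(i) $U$ has a density bounded by $Ke^{-|u|^2/K}$;*

*(ii) $\|F\|_{C^s(Q_j)}+\|G\|_{C^s(Q_j)}\le Ke^{\kappa|j|}$ for every $j$;*

*(iii) $\mathrm{Leb}\{u\in Q_j:|Y^*(u)|\le t\}\le Ke^{\kappa|j|}t$ for every $j$ and $t>0$.*

When $U$ is uniform on $[0,1]^r$, condition (iii) follows from (2.3). Fix the law of $U$ and the parameters $s,K,\kappa,\omega$. We denote by $\mathcal C_s$ the class of models satisfying Assumptions 2.1 and 2.2, with $|x^*|\le K$ and the eigenvalues of $P$ in $[1/K,K]$.

**EXAMPLE 2.3.** In the consumption model of BFP, $U$ is standard Gaussian in $\mathbb R^2$. The gas price is $S=S_0e^{a_0+a_1u_1+a_2u_2}$ with $a_2\ne0$, and the consumption $D$ is affine in $u_1$. Here $X=S-S_0$ and $L=XD$, so (i) and (ii) hold for every $s$.

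Suppose that $\xi^*\neq0$. We have $Y^*=X(D-\theta^*)-\xi^*$. On $Q_j$, the inequality $|Y^*|\le|\xi^*|/2$ forces $|D-\theta^*|\ge ce^{-C|j|}$. Then $|\partial_2Y^*|\ge ce^{-C|j|}$ on the whole corresponding $u_2$-segment, and (iii) follows from Fubini's theorem.

### 2.3. Stability of the Hedge

A *surrogate* is a known pair $(\hat F,\hat G)$. We define $\hat A,\hat Y_x,\hat v,\hat H,\hat V,\hat h$ from it as above.

**ASSUMPTION 2.4.** *There are a known function $\rho\ge1$ and a constant $K_1$ such that*

$$|A|\le K_1\rho,\qquad\mathbb E\rho^4\le K_1,\qquad\mathbb E\big[\rho^4\mathbf 1_{\{|Y^*|\le t\rho\}}\big]\le K_1t\quad(t>0).\tag{2.4}$$

*The surrogate has accuracy $\delta\in(0,1)$, in the sense that almost surely*

$$|\hat G-G|\le K_1\delta\rho,\qquad|\hat F-F|\le K_1\delta\rho+\tfrac12|Y^*|.\tag{2.5}$$

We call the surrogate *global* if the term $|Y^*|/2$ can be omitted. That term allows a crude approximation away from the level set $\{Y^*=0\}$.

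**PROPOSITION 2.5.** *Under Assumptions 2.1 and 2.4, for $\delta$ small enough, $\hat V$ attains its minimum, and every minimizer $x_0$ satisfies $|x_0-x^*|\le C\delta$. Moreover,*

$$|\hat Y_{x_0}-Y^*|\le K_2\delta\rho+\tfrac12|Y^*|\tag{2.6}$$

*for a constant $K_2$. The last term can be omitted for a global surrogate.*

*Proof.* Let $\Lambda(y,t)=(y-t)_+-y_++t\mathbf 1_{\{y>0\}}$. Then $0\le\Lambda(y,t)\le|t|$, and $\Lambda(y,t)=(t\operatorname{sgn}y-|y|)_+$ for $y\ne0$. We have

$$v(x^*+z,\cdot)-v(x^*,\cdot)=H(x^*,\cdot)\cdot z+c_\alpha\Lambda(Y^*,z\cdot A),\tag{2.7}$$

and the same identity holds for the surrogate.

By (2.5), $|\hat Y_{x^*}-Y^*|\le K_3\delta\rho+|Y^*|/2$ for a constant $K_3$. Put $N=\{|Y^*|\le4K_3\delta\rho\}$. Outside $N$, the variable $\hat Y_{x^*}$ has the sign of $Y^*$, and $|\hat Y_{x^*}|\le2|Y^*|$. Since $h(x^*)=0$ and $\mathbb E[\rho\mathbf 1_N]\le C\delta$, we obtain $|\hat h(x^*)|\le C\delta$.

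The formula for $\Lambda$ also gives

$$\Lambda(\hat Y_{x^*},z\cdot\hat A)\ge2\Lambda(Y^*,z\cdot A/2)-C|z|\rho\,(\delta+\mathbf 1_N).$$

Taking expectations and using (2.2), we find for $|z|\le c$

$$\hat V(x^*+z)-\hat V(x^*)\ge2\big(V(x^*+z/2)-V^*\big)-C\delta|z|\ge c|z|^2-C\delta|z|.$$

This is positive on a sphere whose radius is a large constant times $\delta$. By convexity, the minimizers exist and lie inside that sphere. Finally, $|\hat Y_{x_0}-\hat Y_{x^*}|\le C\delta\rho$, which gives (2.6). □

## 3. COMPUTATIONAL ASPECTS OF CVaR HEDGING

### 3.1. A Robbins–Monro Procedure with a Frozen Control Variable

The inputs are a surrogate, a pilot point $x_0$, a scale $\delta$, and a positive density $q$ with respect to the law of $U$. We write $\mathbb E_q$ for expectation under this density. Set

$$\tilde H(x,u)=\hat h(x_0)+\frac{H(x,u)-\hat H(x_0,u)}{q(u)},\qquad\tilde v(x,u)=\hat V(x_0)+\frac{v(x,u)-\hat v(x_0,u)}{q(u)}.$$

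One evaluation of $(F,G)$ at $u$ gives both quantities. They are unbiased: $\mathbb E_q\tilde H(x,\cdot)=h(x)$ and $\mathbb E_q\tilde v(x,\cdot)=V(x)$.

We first estimate $P$ from $m=\lceil\sqrt n\rceil$ independent copies $U_i'$ of $U$:

$$\hat Pe_l=\frac{\log n}m\sum_{i=1}^m\Big(H\big(x_0+e_l/\log n,U_i'\big)-H(x_0,U_i')\Big),\qquad 1\le l\le d+1.$$

If $\hat P$ is singular, we replace it by the identity. When $|x_0-x^*|\le1/\log n$, each column has bias at most $3\omega(2/\log n)$ and standard deviation $O(n^{-1/4}\log n)$. Thus $\hat P\to P$ in probability.

Let $\Pi$ be the projection onto the closed ball $\mathbb B$ with center $x_0$ and radius $\delta\log n$. Draw $U_1,\dots,U_n$ independently under $q$. Starting from $y_0=x_0$ and $C_0=0$, define

$$\begin{aligned}y_k&=y_{k-1}-\tfrac1k\big(y_{k-1}-x_{k-1}+\hat P^{-1}\tilde H(x_{k-1},U_k)\big),\qquad x_k=\Pi y_k,\\C_k&=C_{k-1}-\tfrac1k\big(C_{k-1}-\tilde v(x_{k-1},U_k)\big).\end{aligned}\tag{3.1}$$

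The output is $\phi_n=(x_n,C_n)$. While $y_{k-1}\in\mathbb B$, this is an RM step with gain $\hat P^{-1}/k$.

### 3.2. A First Approach: Quantization

Partition $\mathbb R^r$ into the dyadic cubes of side $2^{-l}$ contained in $[-l,l)^r$ and one outer cell. Take the largest $l$ that gives at most $n$ cells. In each cell of positive probability, draw one point from the conditional law of $U$. Let $(\hat F,\hat G)$ be constant on the cell and equal to the value of $(F,G)$ at that point.

Take $q=1$ and $\delta=n^{-1/4}$. Let $x_0$ minimize the empirical version of $V$ on $\lceil\sqrt n\rceil$ further scenarios, with $x_0=0$ if there is no minimizer.

**THEOREM 3.1.** *Suppose that Assumption 2.1 holds. For any law of $U$, this procedure uses at most $3n$ evaluations for large $n$, and*

$$\sqrt n\,(\phi_n-\phi^*)\xrightarrow{\mathbb P}0.$$

### 3.3. Faster Procedures: Sampling Near the VaR

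With a surrogate of accuracy $\delta$, the indicators in $H$ and $\hat H$ may disagree on an event of probability of order $\delta$. The control variable alone therefore guarantees a standard deviation of order only $\sqrt\delta$. We reach the order $\delta$ by concentrating the sampling on that event.

Let $x_0$ be the minimizer of $\hat V$ of least norm, or $0$ if there is none. Set

$$\tau=\frac{|\hat Y_{x_0}|}{\delta\rho},\qquad\pi=(1+\tau)^{-2},\qquad q=\frac12+\frac{\pi}{2\,\mathbb E\pi}.\tag{3.2}$$

The slow decay of $\pi$ removes the need to know $K_1$. Define

$$\Sigma_n=\delta^{-2}\,\mathrm{Cov}_q\big(-P^{-1}\tilde H(x^*,\cdot),\ \tilde v(x^*,\cdot)\big).$$

Let $\hat\Sigma_n$ be $\delta^{-2}$ times the empirical covariance of the vectors $\big(-\hat P^{-1}\tilde H(x_{k-1},U_k),\tilde v(x_{k-1},U_k)\big)$, $1\le k\le n$.

**THEOREM 3.2.** *(Convergence rate of the procedure) Suppose that Assumptions 2.1 and 2.4 hold for deterministic surrogates of accuracy $\delta=\delta_n$, where $\delta_n\log n\to0$. Run (3.1) with (3.2).*

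*(i) If the surrogates are global, then $(\Sigma_n)$ is bounded and*

$$d_{BL}\Big(\mathrm{Law}\Big(\frac{\sqrt n}{\delta_n}(\phi_n-\phi^*)\Big),\ \mathcal N(0,\Sigma_n)\Big)\to0,\qquad\hat\Sigma_n-\Sigma_n\xrightarrow{\mathbb P}0.$$

*(ii) In general, the same conclusions hold for $x_n-x^*$ and the upper left $(d+1)\times(d+1)$ blocks.*

*These statements are uniform over models and surrogates sharing $K_1$, $\omega$, and bounds on $|x^*|$, $|P|$, and $|P^{-1}|$.*

The matrix $\Sigma_n$ may be singular, as happens when the surrogate is exact. For each coordinate whose variance in $\Sigma_n$ stays away from zero, the theorem gives asymptotically exact confidence intervals.

We now construct surrogates for Hölder models. Put

$$\lambda=2\kappa+1,\qquad\eta_j=\eta e^{\lambda|j|},\qquad\rho=e^{(\kappa+\lambda s)|j|}\ \text{ on }Q_j,$$

where $\eta>0$ is a mesh parameter. If $\eta_j>1$, set $(\hat F,\hat G)=0$ on $Q_j$. Otherwise, divide $Q_j$ into equal dyadic cells of side in $(\eta_j/2,\eta_j]$. On each cell, interpolate $(F,G)$ at a tensor grid of $\lceil s\rceil^r$ interior points, by polynomials of degree less than $\lceil s\rceil$ in each variable.

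This requires at most $K_4\eta^{-r}$ evaluations, where $K_4=(2\lceil s\rceil)^r\sum_je^{-\lambda r|j|}$. Choose $\eta=(K_4/n)^{1/r}$ and $\delta=n^{-s/r}$.

**THEOREM 3.3.** *Under Assumptions 2.1 and 2.2, this procedure uses at most $3n$ evaluations for large $n$, and Theorem 3.2(i) applies with $\delta_n=n^{-s/r}$. In particular, uniformly over $\mathcal C_s$,*

$$\phi_n-\phi^*=O_{\mathbb P}\big(n^{-1/2-s/r}\big).$$

*Proof.* The interpolation operator reproduces polynomials of total degree less than $\lceil s\rceil$. Its norm on bounded functions does not depend on the cell. By Taylor's formula, its error on a cell of side $t$ in $Q_j$ is at most $Ce^{\kappa|j|}t^s$. When $\eta_j\le1$, this is at most $C\eta^s\rho$. When $\eta_j>1$, the error is at most $Ke^{\kappa|j|}\le K\eta^s\rho$. The surrogate is therefore global with accuracy $n^{-s/r}$.

Assumption 2.2 gives $|A|\le C\rho$, $\mathbb E\rho^4\le C$, and

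$$\mathbb E\big[\rho^4\mathbf 1_{\{|Y^*|\le t\rho\}}\big]\le Ct\sum_je^{C|j|-c|j|^2}\le Ct.$$

Hence Assumption 2.4 holds. □

For $s\le1$, the surrogate is piecewise constant, so $\hat V$ is a finite sum and $x_0$ solves a linear program. For $s>1$, the preliminary stage involves integrals of known functions over sets defined by polynomials. We do not bound their arithmetic cost.

### 3.4. Explicit Prices

Suppose now that $G$ is known and only $F$ is costly. The equation $h(x)=0$ depends on $F$ only through the sign of $Y_x$. It is therefore enough to approximate $F$ well near $\{Y^*=0\}$.

**THEOREM 3.4.** *Suppose that $G$ is known, $s\ge1$, and $r\ge2$. There is a procedure, depending on $s,K,\kappa$ and using $O(n)$ evaluations of $F$, such that uniformly over $\mathcal C_s$,*

$$x_n-x^*=O_{\mathbb P}\big(n^{-1/2-s/(r-1)}\big),\qquad C_n-V^*=O_{\mathbb P}\big(n^{-1/2-s/r}\big).$$

*Proof.* We take $C_n$ from Theorem 3.3. To improve $x_n$, we use a refinement pass whose inputs are a mesh $\eta$ and a point $\bar x$ with $|\bar x-x^*|\le\eta$.

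Choose $M_j=Ce^{\kappa|j|}$, with $C$ determined by $d,r,s,K$, so that on every cell of side $t$ in $Q_j$:

- $|A|\le M_j$;
- the oscillation of $Y^*$ is at most $M_jt$;
- the interpolation error for $F$ is at most $M_jt^s$.

Set $\hat G=G$, and set $\hat F=0$ on the cubes with $\eta_j>1$. In every other cube, start from $Q_j$. Split a cell of side $t$ into its $2^r$ children whenever

$$t>\eta_j\quad\text{and}\quad|Y_{\bar x}(\text{center of the cell})|\le4M_jt.$$

Interpolate $F$ on each terminal cell.

*Accuracy.* On a cell with $t>\eta_j$, the function $Y^*$ differs from the tested value by at most $2M_jt$. If such a cell is terminal, then $|Y^*|\ge2M_jt$ on it, and so $|\hat F-F|\le M_jt^s\le|Y^*|/2$. On all other terminal cells and on the outer cubes, the error is at most $C\eta^s\rho$. Thus Assumption 2.4 holds with $\delta=\eta^s$.

*Cost.* A split cell lies in $\{|Y^*|\le6M_jt\}$. By Assumption 2.2(iii), $Q_j$ contains at most $Ce^{2\kappa|j|}t^{1-r}$ split cells of side $t$. Summing over dyadic $t>\eta_j$ and over $j$, and including the initial cubes, bounds the number of evaluations by

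$$C\eta^{1-r}\sum_je^{(2\kappa-\lambda(r-1))|j|}\le C\eta^{1-r}.$$

We stop and output $\bar x$ if this bound is exceeded, which cannot happen when $|\bar x-x^*|\le\eta$.

Now run (3.1) with this surrogate and fresh draws, and apply Theorem 3.2(ii) conditionally on $\bar x$. For $\eta=n^{-a}$ with $0<a\le1/(r-1)$, a pass costs $O(n)$. It turns an input with error $o_{\mathbb P}(\eta)$ into an output with error $O_{\mathbb P}(\eta^sn^{-1/2})$.

Unless $(r,s)=(2,1)$, we have $1/2+s/r>1/(r-1)$. The output of Theorem 3.3 is then a valid input for $\eta=n^{-1/(r-1)}$, which proves the claim. If $(r,s)=(2,1)$, first make a pass with $\eta=n^{-3/4}$. Its error $O_{\mathbb P}(n^{-5/4})$ permits the final pass with $\eta=n^{-1}$. □

## 4. OPTIMALITY OF THE RATES

Consider all randomized procedures that make at most $n$ evaluations, at points that may depend on earlier values. We say that a target has *lower bound* $\varepsilon_n$ if there is $c>0$ with the following property. For all large $n$ and every such procedure, some model in $\mathcal C_s$ produces an error of at least $c\varepsilon_n$ with probability at least $1/2$.

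**THEOREM 4.1.** *Let $U$ be uniform on $[0,1]^r$, with $r\ge2$, $d\ge1$, and $s>0$. Let $\omega(t)=Kt^\gamma$ with $\gamma\in(0,1]$, and let $K$ be large enough.*

*(i) Each of $\xi^*$, $\theta_1^*$, and $V^*$ has lower bound $n^{-1/2-s/r}$.*

*(ii) If $G$ is known, $V^*$ still has this lower bound, while $\xi^*$ and $\theta_1^*$ have lower bound $n^{-1/2-s/(r-1)}$.*

*(iii) Suppose that $s\ge1+\gamma$, and restrict to procedures whose evaluation points are chosen, possibly at random, before any value is observed. Then $\xi^*$ and $\theta_1^*$ have lower bound $n^{-1/2-(s-1/2)/r}$, even when $G$ is known.*

Parts (i) and (ii) match Theorems 3.3 and 3.4 without logarithmic loss. Part (iii) covers Monte Carlo, randomized quasi-Monte Carlo, fixed stratification, and fixed quantization grids, however the values are processed afterward. On this class, all of them are slower than Theorem 3.3 by at least the factor $n^{1/(2r)}$ for the VaR and the hedge. We do not determine the optimal rate for the VaR and the hedge with explicit prices when $s<1$.

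## APPENDIX

### A.1 Classical Results

**Convexity lemma** (Hjort and Pollard 1993, Basic Corollary). Let $f_m$ be random convex functions, let $P$ be symmetric positive definite, and let $(Z_m)$ be tight. Suppose that, for each $z$,

$$f_m(z)=\tfrac12z\cdot Pz+Z_m\cdot z+o_{\mathbb P}(1).$$

Then the minimizers of $f_m$ are $-P^{-1}Z_m+o_{\mathbb P}(1)$.

**Littlewood–Offord inequality** (Erdős 1945). Let $\sigma_1,\dots,\sigma_m$ be independent symmetric signs, and let $|b_i|\ge b>0$. Then $\sum_i\sigma_ib_i$ belongs to any given open interval of length $2b$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$.

### A.2 A Bound for the Recursion

We condition on the surrogate, $x_0$, and $\hat P$. Put

$$\beta=\sup_{x\in\mathbb B,\ x\ne x^*}\frac{|x-x^*-\hat P^{-1}h(x)|}{|x-x^*|}.$$

If $x^*\in\mathbb B$, then $\beta\le|I-\hat P^{-1}P|+|\hat P^{-1}|\,\omega(2\delta\log n)$. In both applications below, $\mathbb P(x^*\in\mathbb B)\to1$ and $\hat P\to P$ in probability. Hence $\beta\to0$ in probability. We may therefore work on the event where $x^*\in\mathbb B$, $\beta\le1/8$, and $|\hat P^{-1}|\le2|P^{-1}|$.

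Define the martingales

$$S_k=\sum_{i=1}^k\big(\tilde H(x_{i-1},U_i)-h(x_{i-1})\big),\qquad S_k'=\sum_{i=1}^k\big(\tilde v(x_{i-1},U_i)-V(x_{i-1})\big).$$

Summing (3.1) gives

$$k(y_k-x^*)=\sum_{i<k}\big(x_i-x^*-\hat P^{-1}h(x_i)\big)-\hat P^{-1}S_k,\tag{A.1}$$

$$n(C_n-V^*)=\sum_{i<n}\big(V(x_i)-V^*\big)+S_n'.\tag{A.2}$$

Let $m_k$ be the conditional $L^2$ norm of $y_k-x^*$. It bounds that of $x_k-x^*$, because $x^*\in\mathbb B$. By (2.2), the sum in (A.2) is nonnegative and has mean at most $C\sum_{i<n}m_i^2$.

**LEMMA A.1.** *If $\|\hat P^{-1}S_k\|_2\le a\sqrt k+b$ for $1\le k\le n$, with $a,b\ge0$, then*

$$m_k\le2ak^{-1/2}+2(b+m_0)k^{-3/4},\qquad1\le k\le n.$$

*Proof.* By (A.1), $km_k\le\frac18\sum_{i<k}m_i+a\sqrt k+b$. We argue by induction, using $\sum_{1\le i<k}i^{-1/2}\le2\sqrt k$ and $\sum_{1\le i<k}i^{-3/4}\le4k^{1/4}$. These give

$$km_k\le\tfrac32a\sqrt k+(b+m_0)k^{1/4}+b+\tfrac18m_0\le2a\sqrt k+2(b+m_0)k^{1/4}.\qquad\square$$

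### A.3 Proof of Theorem 3.1

Let $V_m$ be the empirical objective on $m=\lceil\sqrt n\rceil$ scenarios. Apply (2.7) to $m\big(V_m(x^*+z/\sqrt m)-V_m(x^*)\big)$. Its linear term is tight. By (2.2), the mean of its remainder tends to $z\cdot Pz/2$. The variance of the remainder is at most

$$c_\alpha^2\,\mathbb E\big[(z\cdot A)^2\mathbf 1_{\{|Y^*|\le|z||A|/\sqrt m\}}\big],$$

which tends to zero by (2.3). The convexity lemma yields $x_0-x^*=O_{\mathbb P}(n^{-1/4})$. Hence $\mathbb P(x^*\in\mathbb B)\to1$.

Write $W=(F,G)$ and $\hat W=(\hat F,\hat G)$. The partitions are nested and generate the Borel $\sigma$-field. If $\mathcal P_l$ is the $\sigma$-field of the $l$th partition, martingale convergence gives

$$\mathbb E|\hat W-W|^2=2\,\mathbb E\big|W-\mathbb E[W\mid\mathcal P_l]\big|^2\to0.$$

For $x\in\mathbb B$, the indicators in $H(x,\cdot)$ and $\hat H(x_0,\cdot)$ can differ only where

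$$|Y^*|\le2\delta\log n\,|A|+|\hat Y_{x_0}-Y^*|.$$

The right-hand side tends to zero in probability, $\mathbb P(Y^*=0)=0$, and $|A|^2$ is integrable. Therefore, with the expectation taken over $U$ alone,

$$\sigma_n^2:=\sup_{x\in\mathbb B}\mathbb E\Big[|H(x,U)-\hat H(x_0,U)|^2+|v(x,U)-\hat v(x_0,U)|^2\Big]\xrightarrow{\mathbb P}0.$$

Lemma A.1 applies with $a=C\sigma_n$ and $b=0$, and gives $\sqrt n\,m_n\to0$ in probability. In (A.2), we have $\|S_n'\|_2\le\sigma_n\sqrt n$ and $\sum_{i<n}m_i^2\le C(\sigma_n^2\log n+m_0^2)$. Hence $\sqrt n(C_n-V^*)\to0$ in probability as well. □

### A.4 Proof of Theorem 3.2

By Proposition 2.5, $m_0=|x_0-x^*|\le C\delta$. Thus $x^*\in\mathbb B$ for large $n$.

*Step 1: the weights.* By (2.6),

$$|Y^*|\le2(\tau+K_2)\delta\rho,\qquad\tau\le K_2+\frac{2|Y^*|}{\delta\rho}.\tag{A.3}$$

The first inequality and (2.4) give $\mathbb P(\tau\le t)\le C(1+t)\delta$. Consequently,

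$$\mathbb E\pi=\int_0^\infty2(1+t)^{-3}\,\mathbb P(\tau\le t)\,dt\le C\delta,\qquad\frac1q\le\min\big\{2,\ C\delta(1+\tau)^2\big\}.\tag{A.4}$$

*Step 2: the noise.* Fix $x$ and put $R=|x-x^*|/\delta$. We have $|Y_x-Y^*|\le K_1R\delta\rho$. Together with (2.6), this shows that $Y_x$ and $\hat Y_{x_0}$ both have the sign of $Y^*$ outside

$$N_R=\{|Y^*|\le C(1+R)\delta\rho\}.$$

On $N_R$, (A.3) and (A.4) give $1/q\le C\delta(1+R)^2$. Furthermore,

$$|H(x,\cdot)-\hat H(x_0,\cdot)|\le C\rho\,(\delta+\mathbf 1_{N_R}).$$

Use the identity $\mathbb E_q|f/q|^p=\mathbb E[q^{1-p}|f|^p]$ and (2.4), and then center. For $p=2$ and $p=4$, we obtain

$$\mathbb E_q|\tilde H(x,\cdot)-h(x)|^p\le C\delta^p(1+R)^{2p-1}.\tag{A.5}$$

Similarly, $H(x,\cdot)$ and $H(x^*,\cdot)$ differ only where $|Y^*|\le K_1R\delta\rho$. Hence

$$\mathbb E_q|\tilde H(x,\cdot)-\tilde H(x^*,\cdot)|^2\le C\delta^2R(1+R)^2.\tag{A.6}$$

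For a global surrogate, $|v(x^*,\cdot)-\hat v(x_0,\cdot)|\le C\delta\rho$. Since $1/q\le2$,

$$\mathbb E_q|\tilde v(x^*,\cdot)-V^*|^4\le C\delta^4,\qquad\mathbb E_q|\tilde v(x,\cdot)-\tilde v(x^*,\cdot)|^2\le C\delta^2R^2.\tag{A.7}$$

*Step 3: the iterates.* Write $\ell=\log n$ and $R_k=|x_k-x^*|/\delta$. The projection ensures $R_k\le2\ell$ for large $n$. By (A.5), $\|S_k\|_2\le C\delta\ell^{3/2}\sqrt k$. Lemma A.1 then gives $\mathbb ER_k^2\le C\ell^3/k$ for $k\ge1$, so $\mathbb ER_k^3\le C\ell^4/k$.

Returning to (A.5), we obtain the sharper bound $\|S_k\|_2\le C\delta(\sqrt k+\ell^{5/2})$. A second application of Lemma A.1 yields

$$m_k\le C\delta\big(k^{-1/2}+\ell^{5/2}k^{-3/4}\big),\qquad\sum_{k<n}m_k\le C\delta\sqrt n,\qquad\sum_{k<n}m_k^2\le C\delta^2\ell^5.\tag{A.8}$$

In particular, $x_n=y_n$ with probability tending to one.

*Step 4: linearization.* At $k=n$, the sum in (A.1) has $L^2$ norm at most $C\beta\delta\sqrt n$. By (A.6) and (A.8),

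$$\mathbb E\Big|S_n-\sum_{k=1}^n\tilde H(x^*,U_k)\Big|^2\le\sum_{k=1}^n\mathbb E\big|\tilde H(x_{k-1},U_k)-\tilde H(x^*,U_k)\big|^2\le C\delta^2\ell^2\sqrt n.\tag{A.9}$$

Since $\beta\to0$ and $\hat P\to P$ in probability, it follows that

$$\frac{\sqrt n}\delta(x_n-x^*)=-\frac{P^{-1}}{\delta\sqrt n}\sum_{k=1}^n\tilde H(x^*,U_k)+o_{\mathbb P}(1).$$

For a global surrogate, (A.2), (A.7), and the last bound in (A.8) give in the same way

$$\frac{\sqrt n}\delta(C_n-V^*)=\frac1{\delta\sqrt n}\sum_{k=1}^n\big(\tilde v(x^*,U_k)-V^*\big)+o_{\mathbb P}(1).$$

*Step 5: conclusion.* After division by $\delta$, the summands are independent, identically distributed, and centered. Their fourth moments are bounded by (A.5) and (A.7), so $(\Sigma_n)$ is bounded. Along any subsequence on which $\Sigma_n$ converges, Lyapunov's theorem gives the corresponding Gaussian limit. This proves the assertion about $d_{BL}$.

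By (A.7)–(A.9), replacing $x_{k-1}$ by $x^*$ and $\hat P$ by $P$ changes $\hat\Sigma_n$ by $o_{\mathbb P}(1)$. The fourth-moment bounds and Chebyshev's inequality then give its consistency.

Part (ii) does not use (A.7). All the bounds depend only on the stated constants. The argument therefore applies along any sequence of admissible models and surrogates, which proves uniformity. □

### A.5 Proof of Theorem 4.1

*A reduction.* Suppose that models are indexed by $\sigma\in\{-1,1\}^m$ and that the target equals $b_0+\sum_i\sigma_ib_i$, with $|b_i|\ge b$. Suppose also that each evaluation depends on at most one sign, whose index is determined by the evaluation point. Finally, suppose that at most $m/2$ signs are touched with probability at least $3/4$.

Draw $\sigma$ uniformly, and condition on the internal randomness and the touched signs. The other signs remain independent and symmetric. By the Littlewood–Offord inequality, an error smaller than $\varepsilon b\sqrt m$ has probability at most $1/4+C(\varepsilon+m^{-1/2})$. This is below $1/2$ for small $\varepsilon$ and large $m$. We thus obtain the lower bound $b\sqrt m$.

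*The models.* Let $\psi_0=1,\psi_1,\dots,\psi_{d+1}$ be the orthonormal Legendre polynomials on $[0,1]$. Take

$$G(u)=\big(\psi_1(u_2),\dots,\psi_d(u_2)\big),$$

so that $\mathbb EA=e_1$ and $\mathbb E[AA^T]=I$. Write $u'=(u_2,\dots,u_r)$. If $F(u)=u_1+f(u')$ with $\|f\|_\infty$ small, integration over $u_1$ gives

$$h(x)=c_\alpha\big(x-\alpha e_1-\mathbb E[Af]\big)\tag{A.10}$$

on a fixed neighborhood of $\alpha e_1$.

We use perturbations of the form

$$f_\sigma(\cdot)=\eta^s\sum_{i=1}^m\sigma_i\,\chi\big((\cdot-z_i)/\eta\big).$$

Here $\chi\ge0$ is smooth, nonzero, and supported inside the unit cube, and the cubes of side $\eta$ with corners $z_i$ are disjoint. The norms $\|f_\sigma\|_{C^s}$ are bounded uniformly in $\eta$ and $\sigma$.

In the next three constructions, $h$ is bounded and is affine on a fixed neighborhood of $x^*$, with a fixed positive definite derivative. Using (2.3), we see that the models belong to $\mathcal C_s$ for $K$ large and $n$ large.

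*The CVaR in (i) and (ii).* Place $m=2n$ cubes of side $\eta\asymp n^{-1/r}$ in $T=\{u_1>(1+\alpha)/2\}$. Take $F=u_1+f_\sigma(u)$. For $x$ near $\alpha e_1$, we have $Y_x>0$ on $T$, with or without the perturbation. Hence $h$ is locally unchanged, $x^*=\alpha e_1$, and

$$V^*=\frac{1+\alpha}2+c_\alpha\int f_\sigma.$$

The reduction applies with $b\asymp\eta^{s+r}$ and gives $n^{-1/2-s/r}$. The function $G$ does not depend on $\sigma$.

*The VaR and the hedge in (i).* Choose a smooth $g$ equal to $1$ near $\alpha$, with $\int_\alpha^1g=0$. Take $F=u_1$, and replace the first price increment by $\psi_1(u_2)+g(u_1)+f_\sigma(u)$, with the same $f_\sigma$ as above.

Let $A_0=(1,1+\psi_1,\psi_2,\dots,\psi_d)(u_2)$, which is the value of $A$ for $u_1$ near $\alpha$. Near $\alpha e_1$,

$$h(x)=c_\alpha\Big(\mathbb E[A_0A_0^T](x-\alpha e_1)-e_2\int f_\sigma\Big).$$

The matrix $\mathbb E[A_0A_0^T]$ is block diagonal, with blocks $\begin{pmatrix}1&1\\1&2\end{pmatrix}$ and the identity. Thus $\xi^*=\alpha-\int f_\sigma$ and $\theta_1^*=\int f_\sigma$. The same lower bound follows.

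*The VaR and the hedge in (ii).* Return to the original $G$. Fix an interval $J\subset(0,1)$ on which $|\psi_1|$ and $|\psi_{d+1}|$ are bounded away from zero. Place $m=2n$ cubes of side $\eta\asymp n^{-1/(r-1)}$ in $\{u'\in[0,1]^{r-1}:u_2\in J\}$, and take $F=u_1+f_\sigma(u')$. By (A.10),

$$x^*=\alpha e_1+\mathbb E[Af_\sigma].\tag{A.11}$$

For both $\xi^*$ and $\theta_1^*$, the reduction applies with $b\asymp\eta^{s+r-1}$. It gives $n^{-1/2-s/(r-1)}$.

*Part (iii).* Use $f_\sigma(u')$ as in the preceding construction, now with $m\asymp\eta^{1-r}$ and $\eta$ to be chosen. For $t$ in a small fixed interval $[0,t_0]$, put

$$a_t(u)=u_1-\alpha-t\psi_{d+1}(u_2),\qquad F=\alpha+a_t+\chi_0(a_t/\eta)\,f_\sigma(u').$$

Here $0\le\chi_0\le1$ is smooth, equals $1$ on $[-1/2,1/2]$, and vanishes outside $(-1,1)$. The $C^s$ norms of these losses are uniformly bounded.

Compare $F$ with $F^0=\alpha+a_t+f_\sigma$. Since $\mathbb E[A\psi_{d+1}]=0$, formula (A.10) shows that the mean field of $F^0$ is locally $h^0(x)=c_\alpha(x-x^*)$, with $x^*$ given by (A.11).

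The two losses agree on $\{|a_t|\le\eta/2\}$. Elsewhere, since $s>1$, both functions $Y_x$ have the sign of $a_t$ when $|x-x^*|\le c\eta$ and $\eta$ is small. Thus $h=h^0$ on that ball.

For every $x$, integration over $u_1$ gives $|h(x)-h^0(x)|\le C\eta^s$. When $c\eta<|x-x^*|\le1$, this is at most $C|x-x^*|^{1+\gamma}$. The models therefore belong to $\mathcal C_s$, and (A.11) remains valid.

An evaluation at $u$ touches a sign only if $u_2\in J$ and $|a_t(u)|<\eta$. For fixed $u$, these conditions hold on a set of values of $t$ of length at most $C\eta$. The law of the evaluation points does not depend on $t$ or $\sigma$. Averaging over $t$, we find a value for which the expected number of touched signs is at most $Cn\eta$.

Take $\eta=cn^{-1/r}$ with $c$ small. By Markov's inequality, at most $m/2$ signs are touched with probability at least $3/4$. The reduction gives the lower bound

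$$\eta^{s+r-1}\sqrt m\asymp n^{-1/2-(s-1/2)/r}.\qquad\square$$
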